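# Ideal maxima on balls and strong vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A projection algorithm of Huang, Wang and Mao for the strong vector equilibrium problem (SVEP) requires a vector-valued mapping to be upward directed on the balls centered at the origin. We ask which mappings on a convex set have this property wherever in the set the origin is placed. Firstly, if the norm has modulus of smoothness of power type $q\in(1,2]$, we show that every such $1/q$-Hölder mapping attains an ideal maximum on every compact connected set. No convexity of the mapping is assumed. Secondly, in an $L^p$ space of dimension at least two, $1<p<\infty$, this conclusion holds for all such $\alpha$-Hölder mappings exactly when $\alpha\geqslant 1/\min\{p,2\}$. For Lipschitz mappings on compact convex sets, it holds exactly when the norm is smooth. Finally, we consider cone-continuous bifunctions on a compact convex set which vanish on the diagonal and are cone-convex in the second variable. Directedness in the first variable makes SVEP solvable under the above regularity, without monotonicity. No Hölder condition is needed if the set is finite-dimensional and the norm is smooth.

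**Keywords:** Vector equilibrium problem, upward directed set, ideal maximum, modulus of smoothness, Hölder continuity.

**2020 MSC:** 49J40, 46B20, 90C29.

## 1. Introduction

Let $X$ be a nonempty convex subset of a real normed space $E$. Let $Z$ be a real locally convex Hausdorff space, ordered by a closed convex pointed cone $C$. Given $f:X\times X\to Z$, the strong vector equilibrium problem (for short, SVEP) asks for $\bar x\in X$ with

$$f(\bar x,y)\in C,\quad \forall y\in X. \tag{SVEP}$$

For $Z=\mathbb R$ and $C=\mathbb R_+$, this is the equilibrium problem of Blum and Oettli [2].

In 2003, Iusem and Sosa [9] solved the scalar problem by projecting repeatedly onto a most violated constraint, whose index is sought in a ball around the origin. In 2017, Huang, Wang and Mao [8] carried this method over to SVEP. To give a meaning to "most violated" in a partial order, they assumed:

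(P4) for all $y,x_1,x_2\in X$, there is $x\in X$ with $\|x\|\leqslant\max\{\|x_1\|,\|x_2\|\}$ and $f(x_i,y)\in f(x,y)-C$ for $i=1,2$.

They verified (P4) when $f(\cdot,y)$ is real-valued and continuous, and when it is $C$-upper semicontinuous and properly $C$-quasiconcave in the sense of Ferro [6]. The origin plays no role in either case, nor in SVEP itself. This suggests a question: *which mappings satisfy (P4) wherever in $X$ the origin is placed?* We call them ball-directed.

The answer must involve the norm. The identity of $\mathbb R^2$, ordered by $\mathbb R^2_+$, is ball-directed for the maximum norm but not for the Euclidean norm.

The closest earlier results that we know come from two other subjects. In 1977, Mas-Colell [11] studied convex preferences having the same maximizers on all budget sets. He showed that a Lipschitz-type condition forces them to coincide, while continuity does not. In metric geometry, Esmayli and Hajłasz [4] proved that a Lipschitz mapping on a cube factors through a tree exactly when its metric derivative has rank at most one almost everywhere. Züst [14] gave tree criteria, in terms of winding numbers, for plane-valued mappings with Hölder exponent above $1/2$. A ball-directed mapping, however, need have neither convex superlevel sets nor a derivative anywhere.

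In this paper, we show that ball-directedness becomes a topological property once the mapping is regular enough, and that the regularity needed is governed by the smoothness of the norm. Section 3 treats an auxiliary system of inequalities. Section 4 contains the structure theorem, Section 5 gives the exact exponent in $L^p$, and Section 6 applies the structure theorem to the existence of solutions of SVEP.

## 2. Preliminaries

Throughout, $E,X,Z,C$ are as above. We write $B(o,r)$ for a closed ball, $d(x,A)$ for the distance to a set, and $C^*$ for the cone of continuous linear functionals that are nonnegative on $C$. The relation $z_1\leqslant z_2$ means $z_2-z_1\in C$. By the separation theorem, it holds if and only if $\xi(z_1)\leqslant\xi(z_2)$ for all $\xi\in C^*$. The space $\mathbb R^n$ is ordered by $\mathbb R^n_+$. A *continuum* is a nonempty compact connected set.

**Definition 2.1.** Let $h:X\to Z$. A point $\bar x\in K\subseteq X$ is an *ideal maximizer* of $h$ on $K$ if $h(x)\leqslant h(\bar x)$ for all $x\in K$. We say that $h$

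(i) is *ball-directed* if, for all $o,x_1,x_2\in X$, there is $x\in X$ such that
$$\|x-o\|\leqslant\max\{\|x_1-o\|,\|x_2-o\|\},\qquad h(x_1)\leqslant h(x),\qquad h(x_2)\leqslant h(x);$$

(ii) has *property* (M) if it has an ideal maximizer on every continuum in $X$;

(iii) is *$\alpha$-Hölder*, $0<\alpha\leqslant1$, if $\xi\circ h$ is $\alpha$-Hölder on each bounded subset of $X$ for each $\xi\in C^*$. For $\alpha=1$, we say that $h$ is *Lipschitz*.

**Definition 2.2.** The space $E$

(i) is *smooth* if its norm is Gâteaux differentiable away from $0$, or equivalently, if each unit vector has only one norming functional;

(ii) is *$q$-smooth*, $1<q\leqslant2$, if there is $\beta>0$ such that $\|x+y\|+\|x-y\|\leqslant2+\beta\|y\|^q$ whenever $\|x\|=1$ and $y\in E$;

(iii) has a *peak of order $q$*, $1\leqslant q\leqslant2$, if there are linearly independent $e_1,e_2$ with $\|e_2\|=1$ such that
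$$\|x_1e_1+x_2e_2\|\leqslant1\quad\Longrightarrow\quad x_2+|x_1|^q\leqslant1.$$

*Remark 2.3.* Hilbert spaces are $2$-smooth, and $L^p(\mu)$ is $\min\{p,2\}$-smooth for $1<p<\infty$ (see [10, Section 1.e]).

**Lemma 2.4.** *Let $\dim E\geqslant2$. Then $E$ has a peak of order $2$. If $E=L^p(\mu)$ with $1<p\leqslant2$, it has a peak of order $p$. If $E$ is not smooth, it has a peak of order $1$.*

*Proof.* By rescaling $e_1$, it suffices to obtain $x_2+c|x_1|^q\leqslant1$ for some $c>0$.

Fix a Euclidean norm on a two-dimensional subspace, and let $e_2$ maximize it on the unit ball of that subspace. Take $e_1$ orthogonal to $e_2$ and of the same Euclidean length. On the unit ball, $x_1^2+x_2^2\leqslant1$, and so $x_2+x_1^2/2\leqslant1$.

In $L^p(\mu)$, take disjointly supported unit vectors. Then $|x_1|^p\leqslant1-|x_2|^p\leqslant p(1-x_2)$ on the unit ball.

If a unit vector $e_2$ has distinct norming functionals $\ell_1,\ell_2$, choose $e_1$ with $\ell_1(e_1)=1=-\ell_2(e_1)$. Then $x_2\pm x_1\leqslant1$ on the unit ball. □

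**Lemma 2.5** ([3])**.** *A real function on an open rectangle which is nondecreasing in each variable is Fréchet differentiable almost everywhere.*

**Lemma 2.6** ([5])**.** *Let $X$ be compact, and let $G(y)\subseteq X$ be closed for each $y\in X$. If $\operatorname{co}\{y_1,\dots,y_n\}\subseteq\bigcup_jG(y_j)$ for every finite family in $X$, then $\bigcap_{y\in X}G(y)\neq\emptyset$.*

The next lemma uses a classical device: a Cantor function is paired with a function that is infinitely steep on the Cantor set (see Ruziewicz [12]).

**Lemma 2.7.** *Let $1<q\leqslant2$ and $0<\alpha<1/q$. There are a compact set $\mathcal K\subseteq[0,1]$ containing $0$ and nondecreasing functions $\psi,\kappa$ on $[0,1]$, vanishing at $0$, such that*

(i) *$\psi$ is $1/q$-Hölder and $\kappa$ is $\alpha$-Hölder;*

(ii) *$\kappa$ is constant on each interval disjoint from $\mathcal K$, and $\kappa(t)<\kappa(1)$ for $t<1$;*

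(iii) *$\psi(k)-\psi(t)\geqslant q(k-t)^{1/q}$ whenever $k\in\mathcal K$ and $0\leqslant t\leqslant k$.*

*Proof.* Put $\theta=2^{-1/\alpha}<1/2$. Let $\mathcal K$ be the symmetric Cantor set whose $n$-th generation consists of $2^n$ intervals of length $\theta^n$. Its Cantor function $\kappa$ satisfies (ii). Set
$$\psi(t)=\int_0^t d(s,\mathcal K)^{1/q-1}\,ds.$$
An interval of length $l$ inside a gap of $\mathcal K$ contributes at most $2ql^{1/q}$. Since $\mathcal K$ is null and $2\theta^{1/q}<1$, we get $\psi(1)\leqslant2q\sum_{n\geqslant0}2^n\theta^{n/q}<\infty$. Assertion (iii) follows from $d(s,\mathcal K)\leqslant k-s$ for $s<k$.

Consider an interval of length $l\in(\theta^{n+1},\theta^n]$. It meets at most two intervals of generation $n$, and the rest of it consists of at most three intervals inside gaps. By self-similarity, the increments of $\psi$ and $\kappa$ on it are at most $2\theta^{n/q}\psi(1)+6ql^{1/q}$ and $2\theta^{n\alpha}$, respectively. This gives (i). □

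## 3. Auxiliary system

In this section, we show that a certain system of inequalities has no solution. In Section 4, a failure of property (M) will produce a solution of this system. The proof uses a blow-up at a point of differentiability, in the spirit of the proof in [1] that the Heisenberg group is purely $2$-unrectifiable.

For $z=(s,t)$ and $z'=(s',t')$ in $\mathbb R^2$, put $m(z,z')=\max\{s-s',t-t'\}$. All squares below are closed and nondegenerate, with sides parallel to the axes.

**Theorem 3.1.** *Let $1\leqslant q\leqslant2$, $c>0$ and $M\geqslant0$. Let $\omega:[0,\infty)\to[0,\infty)$ satisfy $\omega(\lambda)\leqslant M\lambda^q$, and $\omega(\lambda)=o(\lambda)$ as $\lambda\to0$. Then there are no bounded real functions $\tau,r,\nu$ on a square $Q$ such that $\tau$ is nonincreasing in $s$, nondecreasing in $t$, and*
$$r(z')+c\,m(z,z')^q\leqslant r(z)+\nu(z)\big(\tau(z')-\tau(z)\big)+\omega\big(|\tau(z')-\tau(z)|\big) \tag{3.1}$$
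*for all $z,z'\in Q$ with $m(z,z')\geqslant0$.*

*Proof.* Suppose that such functions exist. We reach a contradiction in four steps.

(I) *A one-sided estimate for $\nu$.*

Write $z\prec z'$ if $z\neq z'$, $s'\leqslant s$ and $t'\geqslant t$. In that case, $m(z,z')$ and $m(z',z)$ are nonnegative and not both zero, and $\Delta=\tau(z')-\tau(z)\geqslant0$. Adding the two instances of (3.1), we get
$$0<(\nu(z)-\nu(z'))\Delta+2M\Delta^q.$$
Hence
$$\Delta>0\quad\text{and}\quad\nu(z')\leqslant\nu(z)+2M\Delta^{q-1}. \tag{3.2}$$

(II) *Choice of small squares.*

Apply Lemma 2.5 to $(s,t)\mapsto\tau(-s,t)$. By Fubini's theorem, the interior of $Q$ contains a segment $\Gamma$ of direction $(-1,1)$ at almost every point of which $\tau$ is Fréchet differentiable.

Divide $\Gamma$ into $n$ equal pieces, with endpoints $z_0\prec\dots\prec z_n$. The increments $\Delta_i=\tau(z_i)-\tau(z_{i-1})$ have sum at most $2\sup|\tau|$. By (3.2) and the concavity of $\lambda^{q-1}$,
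$$\sum_{i=1}^n|\nu(z_i)-\nu(z_{i-1})|\leqslant\nu(z_0)-\nu(z_n)+4M\sum_{i=1}^n\Delta_i^{q-1}\leqslant M_1n^{2-q},$$
where $M_1$ does not depend on $n$.

Let $\varphi_n$ be the step function equal to $n^{q-1}|\nu(z_i)-\nu(z_{i-1})|$ on the $i$-th piece. Its mean value on $\Gamma$ is at most $M_1$. By Fatou's lemma, there is a point $z^*\in\Gamma$ at which $\tau$ is differentiable and $\liminf\varphi_n(z^*)<\infty$. From now on, $n$ runs through a subsequence on which $\varphi_n(z^*)$ is bounded.

The piece containing $z^*$ is a diagonal of a square $Q_n\subseteq Q$, whose side $\delta_n$ is a constant multiple of $1/n$. By differentiability, the oscillation of $\tau$ on $Q_n$ is $O(\delta_n)$. The values of $\nu$ at the two ends of this diagonal differ by $O(\delta_n^{q-1})$, and every other point of $Q_n$ lies between these ends in the order $\prec$. So, by (3.2), the oscillation of $\nu$ on $Q_n$ is $O(\delta_n^{q-1})$.

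(III) *Passage to the limit.*

Let $\zeta_n$ be the lower left corner of $Q_n$. For $w\in[0,1]^2$, put
$$T_n(w)=\frac{\tau(\zeta_n+\delta_nw)-\tau(\zeta_n)}{\delta_n},\qquad S_n(w)=\frac{\nu(\zeta_n+\delta_nw)-\nu(\zeta_n)}{\delta_n^{q-1}},$$
$$R_n(w)=\frac{r(\zeta_n+\delta_nw)-r(\zeta_n)-\nu(\zeta_n)\delta_nT_n(w)}{\delta_n^q}.$$
The triple $(T_n,R_n,S_n)$ satisfies (3.1) with $\omega(\lambda)$ replaced by $\delta_n^{-q}\omega(\delta_n\lambda)\leqslant M\lambda^q$. The functions $S_n$ are uniformly bounded. The functions $T_n$ converge uniformly to a linear function $T(w)=bw_2-aw_1$ with $a,b\geqslant0$.

If $w$ and $w'$ lie on a horizontal or vertical line, then (3.1) applies in both directions. Therefore
$$|R_n(w)-R_n(w')|\leqslant M_2|T_n(w)-T_n(w')|, \tag{3.3}$$
with $M_2$ independent of $n$. Since $R_n(0)=0$, the functions $R_n$ are uniformly bounded.

By Tychonoff's theorem, $(R_n,S_n)$ has a cluster point $(R,S)$ for pointwise convergence. Whenever $m(w,w')\geqslant0$, it satisfies
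$$R(w')+c\,m(w,w')^q\leqslant R(w)+S(w)T(w'-w)+M'|T(w'-w)|^q. \tag{3.4}$$
Here $M'=M$ if $q>1$. If $q=1$, we take $M'=0$, as we may because $\omega(\lambda)=o(\lambda)$. By (3.3), $R$ is Lipschitz. Step (I), applied to (3.4), shows that $a,b>0$.

(IV) *The contradiction.*

Let $\lambda=\min\{a,b\}$, $g_1=(\lambda/a,0)$ and $g_2=(0,\lambda/b)$. Then $T(g_1)=-\lambda$ and $T(g_2)=\lambda$. For a positive integer $N$, we have $m(w,w+g_i/N)=0$. Averaging two instances of (3.4) eliminates $S(w)$:
$$\tfrac12R(w+g_1/N)+\tfrac12R(w+g_2/N)\leqslant R(w)+M'(\lambda/N)^q,$$
whenever the three points lie in $[0,1]^2$. Iterating $N$ times from $w=0$, we obtain
$$\sum_{j=0}^N2^{-N}\binom NjR\Big(\frac jNg_1+\frac{N-j}Ng_2\Big)\leqslant R(0)+M'\lambda^qN^{1-q}.$$
Let $N\to\infty$. The last term tends to $0$. By the law of large numbers, the left side tends to $R(w^*)$, where $w^*=(g_1+g_2)/2$. Thus $R(w^*)\leqslant R(0)$.

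On the other hand, $T(w^*)=0$ and $m(w^*,0)>0$. So (3.4) gives $R(0)<R(w^*)$, a contradiction. □

## 4. Ball-directed mappings and their structure

We say that $h:X\to Z$ is *regular* if one of the following conditions holds:

(R1) $E$ is $q$-smooth for some $q\in(1,2]$, and $h$ is $1/q$-Hölder;

(R2) $E$ is smooth, the intersection of $X$ with each closed ball is compact, and $h$ is Lipschitz. In this case, we put $q=1$.

**Theorem 4.1.** *Every regular ball-directed mapping has property* (M).

*Proof.* Let $K\subseteq X$ be a continuum. Take $\xi,\eta\in C^*$, and put $u=\xi\circ h$ and $v=\eta\circ h$. In steps (I)–(III), we show that $u$ and $v$ have a common maximizer on $K$. Suppose that they do not.

(I) *Distances to superlevel sets.*

Let $s^*=\max_Ku=u(x_u)$ and $t^*=\max_Kv=v(x_v)$, with $x_u,x_v\in K$. For $s\leqslant s^*$ and $t\leqslant t^*$, put
$$U_s=\{x\in X:u(x)\geqslant s\},\qquad V_t=\{x\in X:v(x)\geqslant t\}.$$
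Apply Definition 2.1 (i) with $x_1\in U_s$ and $x_2\in V_t$. It shows that $U_s\cap V_t\neq\emptyset$ and
$$d(o,U_s\cap V_t)=\max\{d(o,U_s),d(o,V_t)\},\quad\forall o\in X. \tag{4.1}$$

The continuous function $\min\{u-s^*,v-t^*\}$ is negative on $K$. Hence, for some $\varepsilon>0$, the relatively open set $\Omega=X\setminus(U_{s^*-\varepsilon}\cap V_{t^*-\varepsilon})$ contains $K$. Since $X$ is convex, the components of $\Omega$ are polygonally connected. So there is a path $\gamma:[0,k]\to\Omega$ from $x_u$ to $x_v$ which is affine on each interval $[j-1,j]$, $j=1,\dots,k$. By compactness, its distance $\rho$ from $X\setminus\Omega$ is positive.

For $(s,t)\in Q_0=[s^*-\varepsilon,s^*]\times[t^*-\varepsilon,t^*]$, set
$$F_s(\lambda)=d(\gamma(\lambda),U_s),\qquad G_t(\lambda)=d(\gamma(\lambda),V_t).$$
Then $F_s(0)=0=G_t(k)$, and $\max\{F_s,G_t\}\geqslant\rho$ by (4.1). For $z=(s,t)$, define
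$$\tau(z)=\min\{\lambda:F_s(\lambda)\geqslant G_t(\lambda)\},\qquad r(z)=F_s(\tau(z))=G_t(\tau(z))\geqslant\rho.$$
The function $\tau$ is nonincreasing in $s$ and nondecreasing in $t$.

The integer $\lceil\tau\rceil$ takes the same value $j$ at two distinct points on the diagonal of $Q_0$ of direction $(-1,1)$. By monotonicity, it equals $j$ on the square $Q$ having these points as opposite corners. Thus $\tau(Q)\subseteq[j-1,j]$. Put $y=\gamma(j)-\gamma(j-1)$.

Let $D$ be the diameter of the path, and let $X_0=X\cap B(x_u,2D+1)$. For $o$ on the path, the three distances in (4.1) are at most $D$, so they can be computed using points of $X_0$ only. Let $L>0$ be a $1/q$-Hölder constant of $u$ and $v$ on $X_0$, and put $c=L^{-q}$.

(II) *A lower estimate.* For $s'\leqslant s$ in $[s^*-\varepsilon,s^*]$, we claim that
$$F_{s'}(\lambda)>0\quad\Longrightarrow\quad F_s(\lambda)\geqslant F_{s'}(\lambda)+c(s-s')^q. \tag{4.2}$$
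Indeed, let $x=\gamma(\lambda)$ and $a\in U_s\cap X_0$. Since $u(x)<s'\leqslant u(a)$, there is $a'\in[x,a]$ with $u(a')=s'$. Then
$$\|x-a\|=\|x-a'\|+\|a'-a\|\geqslant F_{s'}(\lambda)+c(s-s')^q,$$
which proves (4.2). The same estimate holds for $G$.

(III) *An upper estimate.* Here we use the familiar upper smoothness of distance functions (compare [13]). Put $W=\{x-a:x,a\in X_0,\ \|x-a\|\geqslant\rho\}$ and
$$\omega(\lambda)=\sup_{w\in W}\big(\|w+\lambda y\|+\|w-\lambda y\|-2\|w\|\big),\quad\lambda\geqslant0.$$
Under (R1), we have $\omega(\lambda)\leqslant\beta\rho^{1-q}\|y\|^q\lambda^q$. Under (R2), we have $\omega(\lambda)\leqslant2\|y\|\lambda$. In the latter case, $W$ is compact, and the expression in parentheses divided by $\lambda$ decreases to $0$ as $\lambda\downarrow0$. So $\omega(\lambda)=o(\lambda)$ by Dini's theorem. In both cases, $\omega$ satisfies the assumptions of Theorem 3.1.

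Fix $z=(s,t)\in Q$. By (4.1), there are $a_n\in U_s\cap V_t\cap X_0$ such that $w_n=\gamma(\tau(z))-a_n\in W$ satisfies $\|w_n\|\to r(z)$. Let $w_n^*$ be a norming functional of $w_n$. Since $\|w_n-\lambda y\|\geqslant\|w_n\|-\lambda w_n^*(y)$, we have
$$\|w_n+\lambda y\|\leqslant\|w_n\|+\lambda w_n^*(y)+\omega(|\lambda|),\quad\forall\lambda\in\mathbb R.$$
Let $\nu(z)$ be a cluster point of $w_n^*(y)$, so that $|\nu(z)|\leqslant\|y\|$. For $z'\in Q$, the choice $\lambda=\tau(z')-\tau(z)$ gives
$$\max\{F_s(\tau(z')),G_t(\tau(z'))\}\leqslant r(z)+\nu(z)\big(\tau(z')-\tau(z)\big)+\omega\big(|\tau(z')-\tau(z)|\big).$$
If $m(z,z')\geqslant0$, then (4.2), or its analogue for $G$, shows that the left side is at least $r(z')+c\,m(z,z')^q$. So (3.1) holds, contrary to Theorem 3.1. Hence $u$ and $v$ have a common maximizer on $K$.

(IV) *Conclusion.*

Suppose that $\xi_1\circ h,\dots,\xi_n\circ h$ have a common maximizer on $K$, where $\xi_i\in C^*$. Then every maximizer of their sum maximizes each of them. Applying the above to $\xi=\xi_1+\dots+\xi_n$ and $\eta=\xi_{n+1}$, we see by induction that every finite family has a common maximizer. By compactness, some point of $K$ maximizes $\xi\circ h$ for all $\xi\in C^*$. This point is an ideal maximizer. □

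For $g:X\to\mathbb R$, denote by $K_g(x)$ the connected component of $\{y\in X:g(y)\leqslant g(x)\}$ containing $x$. The following theorem answers the question of the Introduction for regular mappings on compact sets.

**Theorem 4.2.** *Let $X$ be compact and $h:X\to Z$ be regular. The following are equivalent:*

(i) *$h$ is ball-directed;*

(ii) *$h$ has property* (M);

(iii) *there is a continuous $g:X\to\mathbb R$ such that $h(y)\leqslant h(x)$ whenever $y\in K_g(x)$.*

*Proof.* Theorem 4.1 gives (i)⇒(ii). Each set $X\cap B(o,r)$ with $o\in X$ is a continuum, so (ii)⇒(i). If $x$ maximizes $g$ on a continuum $K$, then $K\subseteq K_g(x)$, so (iii)⇒(ii).

Assume (ii). The space of continuous functions on $X$ is separable. So there are $\xi_n\in C^*$ such that $\{\xi_n\circ h\}$ is uniformly dense in $\{\xi\circ h:\xi\in C^*\}$. Put
$$g=\sum_{n\geqslant1}2^{-n}\frac{\xi_n\circ h}{1+\|\xi_n\circ h\|_\infty}.$$
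Given $x$, let $\bar x$ be an ideal maximizer on the continuum $K_g(x)$. Then $\xi_n(h(x))\leqslant\xi_n(h(\bar x))$ for all $n$, while $g(\bar x)\leqslant g(x)$. So equality holds for every $\xi_n$ and, by density, for every $\xi\in C^*$. Hence $x$ is also an ideal maximizer on $K_g(x)$, which is (iii). □

*Remark 4.3.* Any two of the sets $K_g(x)$ are nested or disjoint. Ordered by inclusion, they form the merge tree of $g$, and (iii) says that $h$ is an increasing function on this tree. Conditions (ii) and (iii) involve neither the norm nor the linear structure of $X$.

*Remark 4.4.* Theorems 4.1 and 4.2 compare with the earlier results as follows.

(i) Propositions 3.1 and 3.2 of [8] give sufficient conditions for ball-directedness. For regular mappings on compact sets, Theorem 4.2 gives a necessary and sufficient one.

(ii) For a Lipschitz ball-directed mapping from a Euclidean cube into $\mathbb R^n$, the gradients of the components are parallel almost everywhere, so [4] already yields a factorization through a tree. Theorem 4.2 also describes the order on the tree. Moreover, it covers nowhere differentiable mappings, infinite-dimensional domains and cones with empty interior.

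(iii) In contrast with [11], no convexity or monotonicity of the functions being compared is assumed.

## 5. Sharpness of the exponent

The next theorem shows that one peak of the unit ball is enough to produce a counterexample.

**Theorem 5.1.** *Let $E$ have a peak of order $q$. Let $0<\alpha<1/q$ if $q>1$, and let $\alpha=1$ if $q=1$. Then there are a parallelogram $X\subseteq E$ and an $\alpha$-Hölder ball-directed mapping $h:X\to\mathbb R^2$ having no ideal maximizer on a diagonal of $X$. If $q=1$, then $h$ can be taken linear.*

*Proof.* For $q>1$, take $\mathcal K,\psi,\kappa$ from Lemma 2.7. For $q=1$, take $\mathcal K=[0,1]$ and $\psi(t)=\kappa(t)=t$, which have the same three properties.

In the coordinates of Definition 2.2 (iii), let $X=[-a,a]\times[0,1]$. Its diameter is at most $D=2a\|e_1\|+1$. Put $\Lambda=D^{1-1/q}$, and choose $a$ so large that $2a>\Lambda\psi(1)$. Define
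$$h(x)=(h_1(x),h_2(x))=\big(\Lambda\psi(x_2)-x_1,\ \kappa(x_2)\big).$$
This mapping is $\alpha$-Hölder. On the diagonal from $(-a,0)$ to $(a,1)$, the only maximizer of $h_2$ is $(a,1)$, whereas $h_1(a,1)<h_1(-a,0)$. So $h$ has no ideal maximizer there.

To prove ball-directedness, it suffices to find an ideal maximizer on $Y=X\cap B(o,r)$ for $o\in X$ and $0<r\leqslant D$. By the peak condition,
$$|x_1-o_1|^q\leqslant r^{q-1}(o_2+r-x_2),\quad\forall x\in Y. \tag{5.1}$$
In particular, $x_2\leqslant o_2+r$ on $Y$. Let $k=\max(\mathcal K\cap[0,o_2+r])$. By Lemma 2.7 (ii), every point of $Y$ with $x_2\geqslant k$ maximizes $h_2$ on $Y$.

Let $x$ maximize $h_1$ on $Y$. If $x_2\geqslant k$, we are done. Otherwise, put $b=o_2+r-x_2\geqslant k-x_2>0$ and
$$x'=x+\frac{k-x_2}{b}\,(o+re_2-x).$$
Then $x'\in B(o,r)$, $x'_2=k$, and $x'_1$ lies between $x_1$ and $o_1$. Hence $x'\in Y$. By (5.1) and Lemma 2.7 (iii),
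$$|x'_1-x_1|\leqslant\Lambda(k-x_2)b^{1/q-1}\leqslant\Lambda(k-x_2)^{1/q}\leqslant\Lambda\big(\psi(k)-\psi(x_2)\big).$$
Thus $h_1(x')\geqslant h_1(x)$, and $x'$ is an ideal maximizer on $Y$. □

Call $E$ *$\alpha$-rigid* if every $\alpha$-Hölder ball-directed mapping on a compact convex subset of $E$ has property (M).

**Corollary 5.2.** *Let $\dim E\geqslant2$ and $0<\alpha\leqslant1$.*

(i) *$E$ is $1$-rigid if and only if it is smooth.*

(ii) *$E$ is never $\alpha$-rigid for $\alpha<1/2$. A Hilbert space is $\alpha$-rigid for every $\alpha\geqslant1/2$.*

(iii) *If $E=L^p(\mu)$ with $1<p<\infty$, then $E$ is $\alpha$-rigid if and only if $\alpha\geqslant1/\min\{p,2\}$.*

*Proof.* The positive assertions follow from Theorem 4.1 and Remark 2.3. The negative ones follow from Theorem 5.1 and Lemma 2.4. □

*Remark 5.3.* The critical exponent depends on the norm, and not only on the topology. Indeed, the $\ell^p$ norms on $\mathbb R^2$ realize every value in $[1/2,1)$. In general, the exponent is $1/q$ whenever $E$ is $q$-smooth and has a peak of order $q$. We do not determine it for every norm.

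## 6. Existence of solutions

In this section, $X$ is compact and $f:X\times X\to Z$ satisfies:

(P1) $\xi\circ f$ is continuous for every $\xi\in C^*$;

(P2) $f(x,x)=0$ for all $x\in X$;

(P3) $\xi\circ f(x,\cdot)$ is convex for all $x\in X$ and $\xi\in C^*$.

Condition (P1) follows from the $C$-continuity assumed in [8], and (P3) is $C$-convexity in the second variable.

**Theorem 6.1.** *Let $f(\cdot,y)$ be ball-directed for every $y\in X$. Suppose that one of the following holds:*

(i) *$f(\cdot,y)$ is regular for every $y\in X$;*

(ii) *$E$ is smooth and $X$ is finite-dimensional.*

*Then SVEP has a solution. In case* (i), *if $\xi_0\in C^*$ is positive on $C\setminus\{0\}$, then SVEP and the scalar equilibrium problem for $\xi_0\circ f$ have the same solutions.*

*Proof.* We apply Lemma 2.6 to the closed sets $G(y)=\{x\in X:f(x,y)\in C\}$. If its covering condition fails, there are a convex combination $\bar x=\sum_{j=1}^n\lambda_jy_j$ and functionals $\xi_j\in C^*$ such that $f_j=\xi_j\circ f$ satisfies
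$$f_j(\bar x,y_j)<0,\quad j=1,\dots,n. \tag{6.1}$$
We show that this is impossible in both cases.

(i) Let $x,y\in X$ and $\xi\in C^*$ satisfy $\xi(f(x,y))<0$. Put $y^t=x+t(y-x)$. We claim that, for all small $t>0$,
$$f(x,y^t)\leqslant0\quad\text{and}\quad\xi(f(x,y^t))<0. \tag{6.2}$$
For small $t$, continuity gives $\xi(f(z,y))<0$ for all $z\in[x,y^t]$. If such a point $z$ differs from $y^t$, then $y^t$ lies strictly between $z$ and $y$. So (P2) and (P3) give
$$\xi(f(z,y^t))<0=\xi(f(y^t,y^t)).$$
By Theorem 4.1, $f(\cdot,y^t)$ has an ideal maximizer on $[x,y^t]$. By the last inequality, it must be $y^t$. This proves (6.2).

Apply (6.2) to each pair $(\bar x,y_j)$ with a common $t$. The convex function $\sum_if_i(\bar x,\cdot)$ is then negative at every $y_j^t$. But it vanishes at $\bar x=\sum_j\lambda_jy_j^t$, a contradiction.

Moreover, if $x$ does not solve SVEP, then (6.2) gives a point $y^t$ with $f(x,y^t)\in-C\setminus\{0\}$. So $x$ does not solve the scalar problem for $\xi_0\circ f$. Conversely, every solution of SVEP solves that scalar problem.

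(ii) After a translation and passage to a subspace, we may assume that $E$ is finite-dimensional and $\operatorname{int}X\neq\emptyset$. For $z\in\operatorname{int}X$ and $w\in E$, put
$$\sigma_j(z,w)=\inf\{f_j(z,z+tw)/t:\ t>0,\ z+tw\in X\}.$$
This is the directional derivative of $f_j(z,\cdot)$ at $z$. It is sublinear in $w$ and upper semicontinuous in $z$. The convex functions $f_j(z,\cdot)$ are uniformly bounded, so $\sigma_j(z,\cdot)$ is Lipschitz, locally uniformly in $z$.

An upper semicontinuous real function on $\operatorname{int}X$ is continuous at every point of a dense $G_\delta$ set. Apply this to $\sigma_j(\cdot,w)$ for $w$ in a countable dense set. We obtain a dense set $\mathcal D\subseteq\operatorname{int}X$ such that every $\sigma_j$ is continuous at each point of $\mathcal D\times E$.

Fix $z\in\mathcal D$, and define
$$h_t(w)=\big(f_j(z+tw,z)/t\big)_{j=1}^n,\qquad h(w)=\big(\sigma_j(z,-w)\big)_{j=1}^n.$$
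Let $t_k\downarrow0$ and $w_k\to w$, and put $z_k=z+t_kw_k$. For a fixed small $s>0$ and all large $k$, convexity gives
$$\sigma_j(z_k,-w_k)\leqslant\frac{f_j(z_k,z)}{t_k}\leqslant\frac{f_j(z_k,z_k-sw_k)}{s}.$$
Letting $k\to\infty$ and then $s\downarrow0$, we get $h_{t_k}(w_k)\to h(w)$.

Each $h_t$ is ball-directed on $(X-z)/t$. These sets increase to $E$ as $t\downarrow0$, and closed balls of $E$ are compact. Passing to the limit in Definition 2.1 (i), we see that $h$ is ball-directed on $E$. As $h$ is Lipschitz, Theorem 4.1 applies to it.

If $\sigma_j(z,w)<0$ for some $j$, then by positive homogeneity the ideal maximizer of $h$ on $[0,-w]$ must be $0$. Hence $\sigma_i(z,w)\leqslant0$ for all $i$. Writing $\sigma=\sum_i\sigma_i$, we conclude that
$$z\in\mathcal D,\quad f_j(z,y)<0\quad\Longrightarrow\quad\sigma(z,y-z)<0. \tag{6.3}$$

By (6.1) and continuity, there is $\varepsilon\in(0,1)$ such that, for every $a\in X$, the points
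$$z=(1-\varepsilon)\bar x+\varepsilon a,\qquad y'_j=(1-\varepsilon)y_j+\varepsilon a$$
satisfy $f_j(z,y'_j)<0$ for all $j$. Since $\mathcal D$ is dense, we can choose $a$ with $z\in\mathcal D$. Then $z=\sum_j\lambda_jy'_j$, and (6.3) yields
$$0=\sigma(z,0)\leqslant\sum_j\lambda_j\sigma(z,y'_j-z)<0.$$
This contradiction completes the proof. □

The following example shows that a single origin is not enough in Theorem 6.1, even for Lipschitz bifunctions on an interval.

**Example 6.2.** Let $X=[0,3]$, $a_1(x)=-1$ and $a_2(x)=-1+2(x-2)^+$. Define $f=(f_1,f_2)$ by
$$f_i(x,y)=a_i(x)(y-x)+24(2-x)^+(y-x)^2.$$
Conditions (P1)–(P3) hold. Fix $y$. The two components agree for $x\leqslant2$, and both are at most $3$ for $x\geqslant2$. One of the points $x\in\{0,1\}$ satisfies $|y-x|\geqslant1/2$, and there both components are at least $3$. So, for $r\in[0,3]$, a maximizer of $f_1(\cdot,y)$ on $[0,\min\{r,2\}]$ is an ideal maximizer of $f(\cdot,y)$ on $[0,r]$. Thus (P4) holds.

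However, $f_1(x,x+t)<0$ for $x<3$ and small $t>0$, while $f_2(3,0)<0$. Hence SVEP has no solution.

*Remark 6.3.* The existence theorem of Hou, Gong and Yang [7], in the form used in [8, Theorem 2.12], requires $f(x,\cdot)$ to be properly $C$-quasiconvex. Theorem 6.1 assumes neither this nor any monotonicity. In particular, on a compact convex subset of a Euclidean space, the standing assumptions of [8] already imply solvability once (P4) is imposed at every origin. We do not know whether the regularity assumption in Theorem 6.1 (i) can be removed when $X$ is infinite-dimensional.
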